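# A Short Proof of the Sensitivity Bound for Axis-Aligned Projective Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that axis-aligned $(j,k,z)$-projective clustering of $n$ arbitrary points in $\mathbb R^d$ has total sensitivity $(j+k)^{O_z(\min\{j,k\})}\log n$. We recover the recent sensitivity and coreset bounds of Anonymous (2027) at full strength, for all $j,k\ge1$ and every real $z\ge1$. The core of the proof is one induction that uses only Markov's inequality and the triangle inequality. It needs no projection-transfer lemma, no reduction to set clustering, no optimization with outliers, and no peeling. It also improves the bound by a factor $C_z^j$ when $j\le k$ and by at least $k!$ when $j>k$.

## 1 Introduction

In projective clustering, a point set is approximated by a union of $k$ affine subspaces of dimension $j$. We consider the axis-aligned version, in which each subspace is obtained by prescribing the values of $d-j$ coordinates. Throughout, $1\le j<d$, $k\ge1$, $z\ge1$, and $X\subset\mathbb R^d$ has $n\ge2$ points. Write $\mathcal F_{d,j,k}$ for the set of $k$-tuples $F=(F_1,\dots,F_k)$ of such subspaces. The cost of $F$ is

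$$\phi_F(X)=\sum_{x\in X}\phi_F(x),\qquad\text{where}\quad \phi_F(x)=\min_{i\in[k]}\operatorname{dist}(x,F_i)^z .$$

An $\epsilon$-coreset is a subset of $X$ with nonnegative weights whose weighted cost lies in $(1\pm\epsilon)\phi_F(X)$ for every $F\in\mathcal F_{d,j,k}$. Importance sampling yields a small coreset when the total sensitivity

$$S(X)=\sum_{x\in X}\sigma_X(x),\qquad\text{where}\quad \sigma_X(x)=\sup_{F\in\mathcal F_{d,j,k}}\frac{\phi_F(x)}{\phi_F(X)},$$

is small (Langberg & Schulman, 2010; Feldman et al., 2020). We use the convention $0/0=0$.

For arbitrarily oriented subspaces with $j,k\ge2$, the known bounds on $S(X)$ assume bounded integer coordinates (Varadarajan & Xiao, 2012; Tukan et al., 2022). Anonymous (2027) showed that no such assumption is needed in the axis-aligned case. That proof, the only one we know, has five stages:

1. Project the input onto an approximate solution and transfer sensitivities.
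2. Split each query into single coordinates.
3. Encode the result as set clustering in an auxiliary metric space.
4. Bound the sensitivities of most sets by a recursion that solves a clustering problem with outliers at every node.
5. Remove those sets and repeat.

We show that one can count the sensitive points directly.

**Our Results.** We reprove the main theorem of Anonymous (2027), which is stated there as Theorem 1 and formalized as Theorems 4 and 9. The lower bounds and generalization bounds of that paper are separate results, and we do not revisit them.

**Theorem 1** (Informal version of Theorems 3 and 9)**.** *The total sensitivity satisfies the bounds in the last column of Table 1. A randomized algorithm finds, with probability at least $0.9$, an $\epsilon$-coreset whose size exceeds this bound by a factor of at most $\widetilde O_z(\epsilon^{-2}kd)$. Here $\widetilde O$ hides logarithms of the bound.*

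| Regime | Anonymous (2027) | This paper |
|---|---|---|
| $k=1$ | $(j+1)^{1+\eta_z}$ | $(j+1)^{1+\eta_z}$ |
| $j\le k$, $k\ge2$ | $(j+1)^{z/2}(C_zk)^{j+1}\,\overline\Lambda$ | $(j+1)^{z/2}k^{j+1}\lceil\log_kn\rceil$ |
| $j>k\ge2$ | $k(j+1)^{k+\eta_z}(C_zk)^k\,\overline\Lambda$ | $k^{1+z/2}(j+1)^{\eta_z}\binom jk k^k\lceil\log_kn\rceil$ |

Table 1: Upper bounds on $S(X)$, up to factors depending only on $z$. Here $\eta_z=\max\{z/2-1,0\}$. The factor $\overline\Lambda$ is defined in Corollary 4 and is at least $\frac12\lceil\log_kn\rceil$.

The proof first assigns to each point $x$ a *witness*, a query that nearly attains its sensitivity. Among points of comparable sensitivity, we pick the one closest to its own witness. By Markov's inequality, thin neighborhoods of the $k$ subspaces of this witness contain all but a few of the points. In each neighborhood one more coordinate is almost constant. Because we picked the smallest distance, it is almost constant at the scale of every other witness too. Once all coordinates are almost constant, the remaining points behave like copies of a single point.

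### 1.1 Other Related Work

Several ingredients come from earlier work.

- Comparing every query with an optimal solution, and the one-center estimate we use for $k=1$, go back to Langberg & Schulman (2010) and Varadarajan & Xiao (2012).
- Keeping one coordinate per center appears in Braverman et al. (2021, Lemma 3.7). Anonymous (2027, Lemma 6) proves a summed form over ordered coordinate patterns, and also handles $k=1$ coordinatewise. Our Lemma 2 is a variant over unordered sets.
- Recursions that fix one component at a time are used by Jubran et al. (2020) and, with $k$-way branching, by Anonymous (2027, Lemma 14). For related questions about exact covers by $k$ subspaces, see Langerman & Morin (2005) and Dao et al. (2025).

The new step is to fix the witnesses in advance, group points whose sensitivities agree up to a factor $k$, and branch on the witness of smallest scale (Lemma 5). Our sensitivity bound relies on no cited result. The coreset bound uses the standard sampling theorem and two classical facts about VC dimension.

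## 2 Preliminaries

**Notation.** Norms are Euclidean, and $v_I$ is the restriction of $v$ to the coordinates in $I$. A *flat* is a set $G=\{u:u_I=a_I\}$, where $I\subseteq[d]$ may be empty. It *fixes* the coordinates in $I$, and the others are *free*. Since $\operatorname{dist}(x,G)=\|(x-a)_I\|$, the triangle inequality gives

$$\operatorname{dist}(x,G)-\operatorname{dist}(y,G)\le\|(x-y)_I\|\le\operatorname{dist}(x,G)+\operatorname{dist}(y,G).\tag{1}$$

A *query* is a $k$-tuple $F$ of flats of any dimensions, and $\operatorname{dist}(x,F)=\min_i\operatorname{dist}(x,F_i)$. For a flat or query $G$, put $\phi_G(x)=\operatorname{dist}(x,G)^z$ and $\phi_G(Y)=\sum_{y\in Y}\phi_G(y)$. Repeated elements of a multiset count as different points, and images under maps keep multiplicities.

A flat $A$ of dimension $m<d$ partitions $[d]$ into $m+1$ *blocks*: the set $T_0$ of its fixed coordinates, and one singleton for each free coordinate. Comparing the $\ell_2$- and $\ell_z$-norms on $\mathbb R^{m+1}$ gives

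$$\|v\|^z\le(m+1)^{\eta_z}\sum_{\text{blocks }T}\|v_T\|^z.\tag{2}$$

When $j\ge k$, the following lemma lets us keep only $k$ of the free coordinates.

**Lemma 2.** *Let $A$ be a flat whose set $J$ of free coordinates has size $j\ge k$. For $H\in\binom Jk$, let $\pi_H$ delete the coordinates in $J\setminus H$. For every query $F$ and point $x$,*

$$\phi_F(x)\le(j+1)^{\eta_z}\sum_{H\in\binom Jk}\phi_{\pi_HF}(\pi_Hx).$$

*Proof.* The case $z<2$ follows from $z=2$ because $t\mapsto t^{z/2}$ is then subadditive. So assume $z\ge2$ and $\phi_F(x)>0$.

Write $F_i=\{u:u_{I_i}=(a_i)_{I_i}\}$. For each $i$, independently draw a block $T_i$ of $A$, giving block $T$ probability proportional to $\|(x-a_i)_{I_i\cap T}\|^z$. By (2), each normalizing sum is at least $(j+1)^{-\eta_z}\phi_F(x)$. Since $z\ge2$, the terms of the blocks kept by $\pi_H$ sum to at most $\operatorname{dist}(\pi_Hx,\pi_HF_i)^z$. Hence

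$$\Pr[\pi_H\text{ keeps }T_1,\dots,T_k]\le\min_i\Pr[\pi_H\text{ keeps }T_i]\le(j+1)^{\eta_z}\frac{\phi_{\pi_HF}(\pi_Hx)}{\phi_F(x)}.$$

Any $k$ blocks are kept by some $\pi_H$, so the left-hand sides sum to at least $1$. $\square$

## 3 Upper Bounds on Sensitivity and Coreset Size

Section 3.1 reduces the sensitivity bound to an estimate for one cluster. Section 3.2 proves that estimate, and Section 3.3 derives the coreset.

### 3.1 From global to local sensitivity

**Theorem 3.** *The following bounds hold:*

$$S(X)\le3^z(j+1)^{1+\eta_z}\qquad\text{if }k=1,\tag{3}$$

$$S(X)\le4\cdot3^z(j+1)^{z/2}\,k^{j+1}\lceil\log_kn\rceil\qquad\text{if }k\ge2,\tag{4}$$

$$S(X)\le4\cdot3^z(k+1)^{z/2}(j+1)^{\eta_z}\binom jk k^{k+1}\lceil\log_kn\rceil\qquad\text{if }j\ge k\ge2.\tag{5}$$

Let $U_{j,k}(n)$ be the smallest of the right-hand sides that apply. We first check that Theorem 3 implies Theorem 4 of Anonymous (2027) in its exact form.

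**Corollary 4.** *Let $r=\min\{j,k\}$, $C_z=2^{z/2}$, and $\log_+=\max\{\log,0\}$. Set $R_{j,1}(n)=(j+1)^{1+\eta_z}$, and for $k\ge2$ set*

$$R_{j,k}(n)=\min\{(j+1)^{k+\eta_z}(C_zk)^r,\ (j+1)^{z/2}(C_zk)^j\}\,\overline\Lambda,\qquad \overline\Lambda=\max_{1\le s\le r}\Big(1+\frac{\log_+(n/k^s)}{\log(2k/s)}\Big).$$

*Then $S(X)\le U_{j,k}(n)\le8\cdot3^z\,kR_{j,k}(n)$.*

*Proof.* The case $k=1$ is (3). For $k\ge2$ we have $\log(2k)\le2\log k$, so the term $s=1$ gives

$$\lceil\log_kn\rceil\le2+\frac{\log_+(n/k)}{\log k}\le2\overline\Lambda.$$

Now (4) gives the second entry of the minimum. Since $(r+1)^{z/2}\le C_z^r$, the first entry follows from (4) if $j\le k$, and from (5) and $\binom jk\le(j+1)^k$ if $j>k$. $\square$

For a flat $A$ and a finite multiset $Y$, define the *local sensitivity*

$$S_A(Y)=\sum_{x\in Y}\ \sup_{\text{queries }F}\ \frac{\phi_F(x)}{\max\{\phi_F(Y),\phi_A(Y)\}}.$$

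**Lemma 5.** *Let $k,n\ge2$, let $A\subset\mathbb R^d$ be a flat of dimension $1\le m<d$, and let $Y\subset\mathbb R^d$ be a multiset of at most $n$ points. Then*

$$S_A(Y)\le4\cdot3^z(m+1)^{z/2}\,k^m\lceil\log_kn\rceil.$$

*Proof of Theorem 3.* An optimal solution exists by compactness, since the prescribed coordinate values can be confined to the bounding box of $X$. Fix one, and partition $X$ into $k$ clusters by nearest flat.

Suppose that $k\ge2$, and let $Y$ be a cluster with flat $A$. By optimality,

$$\phi_F(X)\ge\max\{\phi_F(Y),\phi_A(Y)\}\qquad\text{for all }F\in\mathcal F_{d,j,k}.$$

Thus $\sum_{x\in Y}\sigma_X(x)\le S_A(Y)$. Applying Lemma 5 with $m=j$ to each cluster gives (4).

Now let also $j\ge k$. Deleting coordinates does not increase distances, so $\phi_F(X)$ is at least $\max\{\phi_{\pi_HF}(\pi_HY),\phi_{\pi_HA}(\pi_HY)\}$ for each $H$. Lemma 2 therefore gives

$$\sum_{x\in Y}\sigma_X(x)\le(j+1)^{\eta_z}\sum_{H\in\binom Jk}S_{\pi_HA}(\pi_HY).$$

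Each $\pi_HA$ is a $k$-dimensional flat in $\mathbb R^{d-j+k}$. Applying Lemma 5 with $m=k$ and summing over the clusters gives (5).

Finally, suppose that $k=1$, and let $A$ be the optimal flat. For each block $T$ of $A$, let $b_T$ minimize $\sum_{y\in X}\|y_T-b_T\|^z$, and call the minimum $\Delta_T$. Consider a $j$-dimensional flat $F=\{u:u_I=a_I\}$ and a block $T$ that meets $I$. Then $\Delta_T\le\phi_F(X)$. For a free coordinate of $A$ this holds because $F$ fixes it, and for $T_0$ because $\Delta_{T_0}\le\phi_A(X)$. For all $x,y\in X$,

$$\|(x-a)_{I\cap T}\|\le\|x_T-b_T\|+\|b_T-y_T\|+\operatorname{dist}(y,F).$$

Taking $z$th powers and averaging over $y$ gives

$$\frac{\|(x-a)_{I\cap T}\|^z}{\phi_F(X)}\le3^{z-1}\Big(\frac{\|x_T-b_T\|^z}{\Delta_T}+\frac2n\Big).$$

This also holds when $T$ misses $I$. The right-hand side does not depend on $F$, and its sum over $x$ is at most $3^z$. Summing over the $j+1$ blocks and using (2) gives (3). $\square$

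### 3.2 Local sensitivity without projection

*Proof of Lemma 5.* Choose any query $F^x$ for each $x\in Y$, and put $\beta=3\sqrt{m+1}$. Define the *mass* and *scale* of $x$ by

$$\mu_x=\frac{\phi_{F^x}(x)}{\max\{\phi_{F^x}(Y),\phi_A(Y)\}}\le1,\qquad\rho_x=\frac{\operatorname{dist}(x,F^x)}{\beta},$$

and write $\mu(Z)=\sum_{x\in Z}\mu_x$. We must show that $\mu(Y)\le4k^m\beta^z\lceil\log_kn\rceil$.

Points with $\mu_x\le1/n$ have total mass at most $1$. Every other point lies in one of the *bands* $\{x:k^{-i}<\mu_x\le k^{1-i}\}$ with $1\le i\le\lceil\log_kn\rceil$. So it suffices to prove $\mu(W)\le4k^m\beta^z-1$ for each band $W$.

For $x\in W$ we have $\rho_x>0$. For $G\in\{A,F^x\}$, Markov's inequality gives

$$\big|\{y\in W:\operatorname{dist}(y,G)\ge\rho_x\}\big|\le\frac{\phi_G(Y)}{\rho_x^z}\le\frac{\beta^z}{\mu_x}.\tag{6}$$

Since $\mu_y\le k\mu_x$ within a band, the set in (6) has mass at most $k\beta^z$.

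Call a block $T$ of $A$ *pinned* on $Z\subseteq W$ if $\|(x-y)_T\|\le2\rho_x$ for all $x,y\in Z$. A pinned block remains pinned on subsets of $Z$. The two sides of (1) give two facts.

**(a)** Suppose that $x$ has the smallest scale in $Z$, and a flat $G$ fixes every coordinate of $T$. Then $T$ is pinned on $\{y\in Z:\operatorname{dist}(y,G)<\rho_x\}$. Indeed, any $y,y'$ in this set satisfy $\|(y-y')_T\|<2\rho_x\le2\rho_y$.

**(b)** Suppose that $x\in Z$, and every coordinate fixed by $F^x_i$ lies in a block pinned on $Z$. Then every $y\in Z$ satisfies

$$\operatorname{dist}(y,F_i^x)\ge\beta\rho_x-2\sqrt{m+1}\,\rho_x\ge\rho_x.$$

**Claim.** *If $T_0$ is pinned on $Z\subseteq W$ and at most $s$ blocks are not, then $\mu(Z)\le(3k^s-2)\beta^z$.*

We use induction on $s$ and may assume $Z\neq\emptyset$. If $s=0$, then (b) applies to every flat of every $F^x$ with $x\in Z$. By (6), $\mu_x\le\beta^z/|Z|$ for all $x\in Z$, so $\mu(Z)\le\beta^z$.

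If $s\ge1$, take $x\in Z$ of smallest scale and let

$$Z_i=\{y\in Z:\operatorname{dist}(y,F^x_i)<\rho_x\},\qquad i\in[k].$$

By (6), the points of $Z$ outside all the $Z_i$ have mass at most $k\beta^z$. If $Z_i\ne\emptyset$, then by (b) the flat $F^x_i$ fixes a coordinate in a block that is not pinned on $Z$. This block is not $T_0$, so it is a singleton, and by (a) it is pinned on $Z_i$. The induction hypothesis and $k\ge2$ give

$$\mu(Z)\le k\beta^z+k(3k^{s-1}-2)\beta^z\le(3k^s-2)\beta^z,$$

which proves the claim.

To finish, take $x\in W$ of smallest scale and let $Z=\{y\in W:\operatorname{dist}(y,A)<\rho_x\}$. By (a), $T_0$ is pinned on $Z$. The claim with $s=m$ and (6) with $G=A$ give

$$\mu(W)\le(3k^m-2)\beta^z+k\beta^z\le4k^m\beta^z-1.\qquad\square$$

The recursion explains the base of the logarithm. It has at most $k^m$ leaves and only $O(k^{m-1})$ internal nodes, and only internal nodes pay for the width of a band. Bands of ratio $k$ therefore cost just a constant factor.

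### 3.3 From sensitivity to coreset size

For $\lambda\in\mathbb R^X_{\ge0}$, let $\mathcal A_\lambda$ be the family of sets $\{x\in X:\lambda_x\phi_F(x)\ge t\}$ with $F\in\mathcal F_{d,j,k}$ and $t\ge0$. We use the same sampling theorem as Anonymous (2027).

**Theorem 6** (Feldman et al., 2020, Theorem 31)**.** *Let $\epsilon,\delta\in(0,1/2)$, and suppose that $\operatorname{VCdim}(\mathcal A_\lambda)\le V$ for all $\lambda$. Given scores $s_x\ge\max\{1/n,\sigma_X(x)\}$ with sum $S$, random sampling produces, with probability at least $1-\delta$, an $\epsilon$-coreset of size*

$$O\Big(\frac{S}{\epsilon^2}\Big(V\log(S+1)+\log\frac1\delta\Big)\Big).$$

The next two lemmas supply its inputs. Both are proved in Appendix A.

**Lemma 7.** *Scores $s_x\ge\max\{1/n,\sigma_X(x)\}$ with $\sum_xs_x\le6^z(U_{j,k}(n)+1)$ can be computed by evaluating the costs of at most $nk\big(n\binom dj\big)^k$ queries.*

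**Lemma 8.** *For every $\lambda$, $\operatorname{VCdim}(\mathcal A_\lambda)=O(kD_{d,j,k})$, where $D_{d,j,k}=(d-j+1)\log(2k)+j\log(ed/j)$.*

Put $L_{j,1}(n)=\log(j+1)$, and $L_{j,k}(n)=\min\{j,k\}\log(j+k)+\log(2\log n)$ for $k\ge2$.

**Theorem 9.** *For $\epsilon,\delta\in(0,1/2)$, a randomized algorithm returns, with probability at least $1-\delta$, an $\epsilon$-coreset of size*

$$O_z\Big(\frac{U_{j,k}(n)}{\epsilon^2}\Big(kD_{d,j,k}L_{j,k}(n)+\log\frac1\delta\Big)\Big).$$

*Proof.* Apply Theorem 6 with Lemmas 7 and 8. The sum of the scores is $S=O_z(U_{j,k}(n))$. Moreover $\log(S+1)=O_z(L_{j,k}(n))$: use (3) if $k=1$, and otherwise (4) if $j\le k$ and (5) if $j>k$. $\square$

By Corollary 4, $U_{j,k}(n)$ may be replaced by $kR_{j,k}(n)$, which gives Theorem 9 of Anonymous (2027).

## AI Use Statement

This paper and its proofs were produced by Claude, an AI model. They have not been independently refereed.

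## References

Anonymous. Axis-aligned projective clustering. Submission to ICLR, 2027.

Vladimir Braverman, Shaofeng H.-C. Jiang, Robert Krauthgamer, and Xuan Wu. Coresets for clustering with missing values. In *NeurIPS*, 2021. arXiv:2106.16112.

Hailong Dao, Manik Dhar, Izabella Łaba, and Ben Lund. Covering points with planes. arXiv:2502.08945, 2025.

Richard M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6):899–929, 1978.

Dan Feldman, Melanie Schmidt, and Christian Sohler. Turning big data into tiny data: Constant-size coresets for $k$-means, PCA, and projective clustering. *SIAM Journal on Computing*, 49(3):601–657, 2020.

Ibrahim Jubran, Murad Tukan, Alaa Maalouf, and Dan Feldman. Sets clustering. In *ICML*, 2020.

Michael Langberg and Leonard J. Schulman. Universal $\epsilon$-approximators for integrals. In *SODA*, 2010.

Stefan Langerman and Pat Morin. Covering things with things. *Discrete & Computational Geometry*, 33(4):717–729, 2005.

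Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

Murad Tukan, Xuan Wu, Samson Zhou, Vladimir Braverman, and Dan Feldman. New coresets for projective clustering and applications. In *AISTATS*, 2022.

Kasturi Varadarajan and Xin Xiao. On the sensitivity of shape fitting problems. In *FSTTCS*, 2012.

## A Proofs for the Coreset Bound

### A.1 Proof of Lemma 7

We show that finitely many queries determine each sensitivity up to a constant factor. As in Anonymous (2027, Appendix A.6), we enumerate flats through input points.

*Proof.* Identify $X$ with $X\times\{0\}\subset\mathbb R^{d+1}$, and fix $x\in X$. Take any $G\in\mathcal F_{d,j,k}$ whose flats each contain an input point, and any $\ell\in[k]$. Put $h=\operatorname{dist}(x,G_\ell)$ and define $G'\in\mathcal F_{d+1,j,k}$ by

$$G_i'=\begin{cases}G_i\times\{h\},&\operatorname{dist}(x,G_i)<h,\\ G_i\times\{0\},&\text{otherwise.}\end{cases}$$

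Then $\operatorname{dist}(x,G')=h$. Let $\tau_x$ be the maximum of $\phi_{G'}(x)/\phi_{G'}(X)$ over the at most $k\big(n\binom dj\big)^k$ choices of $(G,\ell)$, and set $s_x=6^z(\tau_x+1/n)$. Theorem 3, applied in $\mathbb R^{d+1}$, gives $\sum_x\tau_x\le U_{j,k}(n)$.

It remains to show that $\phi_F(x)/\phi_F(X)\le s_x$ for each $F\in\mathcal F_{d,j,k}$ with $t=\operatorname{dist}(x,F)>0$. Let $c_i=\min_{y\in X}\operatorname{dist}(y,F_i)$, and let $G_i$ be the translate of $F_i$ through a minimizer. Then

$$|\operatorname{dist}(y,G_i)-\operatorname{dist}(y,F_i)|\le c_i\le\operatorname{dist}(y,F_i)\qquad\text{for all }y\in X.$$

Call $i$ *close* if $\operatorname{dist}(x,G_i)<t/2$. For close $i$, taking $y=x$ shows that $c_i>t/2$, so $\operatorname{dist}(y,F_i)>t/2$ for all $y\in X$. If every index is close, then $\phi_F(x)/\phi_F(X)\le2^z/n\le s_x$.

Otherwise, let $\ell$ minimize $h=\operatorname{dist}(x,G_\ell)$ among the indices that are not close. Then $h\ge t/2$, and exactly the close flats are lifted to height $h$. For all $y\in X$ and $i\in[k]$,

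$$\operatorname{dist}(y,G_i')\le2\operatorname{dist}(y,F_i)+h\cdot\mathbf 1_{\{i\text{ close}\}}\le\Big(2+\frac{2h}t\Big)\operatorname{dist}(y,F_i)\le\frac{6h}{t}\operatorname{dist}(y,F_i).$$

Therefore $\tau_x\ge h^z/\phi_{G'}(X)\ge6^{-z}\phi_F(x)/\phi_F(X)$. $\square$

### A.2 Proof of Lemma 8

We use the usual linearization argument; see, for example, Braverman et al. (2021, Lemma 3.3). If $f$ ranges over a real vector space of functions of dimension at most $v$, then the sets $\{f\ge0\}$ have VC dimension at most $v$ (Dudley, 1978). They therefore induce at most $(eN/v)^v$ subsets on any $N\ge v$ points (Sauer, 1972).

*Proof.* Put $\omega_x=\lambda_x^{2/z}$. Each member of $\mathcal A_\lambda$ is an intersection of $k$ sets of the form

$$\{x:\omega_x\|(x-a)_I\|^2-t^{2/z}\ge0\},\qquad|I|=d-j.$$

For fixed $I$, the defining functions lie in the span of the $v=d-j+3$ functions $1$, $\omega_x$, $\omega_x\|x_I\|^2$, and $\omega_xx_q$ for $q\in I$. If $N\ge v$ points are shattered, then

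$$2^N\le\Big(\binom dj(eN/v)^v\Big)^k.$$

So either $N\le2k\log_2\binom dj=O(kj\log(ed/j))$, or $N/v\le2k\log_2(eN/v)$. The latter forces $N=O(kv\log(2k))$. In both cases $N=O(kD_{d,j,k})$. $\square$
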